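# Learning What Advice to Give: The Cost of Reaching a Correlated Equilibrium One Objection at a Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Hines and Larson gave a test with which agents can check a mediator's advice, and suggested that the mediator could use the agents' feedback to choose better advice. We study how many tests this takes when the mediator does not know the utilities and each failed test identifies one dissatisfied agent, chosen adversarially. Consider $n$ agents with utilities in $[0,1]$ and a fixed $\epsilon\in(0,1)$. For every $c<1/\epsilon$, we construct games in which any randomized mediator needs $\Omega(n^c)$ proposals to find an $\epsilon$-correlated equilibrium. The number of actions per agent depends only on $c$ and $\epsilon$. We then show that this exponent is optimal: for every $c>1/\epsilon$ and every fixed number of actions, $O(n^c)$ proposals suffice. Finding an exact correlated equilibrium requires $2^{\Omega(\sqrt n)}$ proposals, even with two actions per agent.

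## 1 Introduction

A mediator can help agents coordinate by privately suggesting actions to them. The agents have reason to follow these suggestions when they form a correlated equilibrium [2]. Hines and Larson showed how agents with private utilities can check this during a repeated game [8]. Each agent examines its own incentives, and an agent who would gain by deviating stops following the advice. The others detect this with a statistical test.

Their mediator makes a single proposal. Among their directions for future work, Hines and Larson suggest letting feedback from the agents guide the mediator's choice, and they anticipate difficulties with incentives. One difficulty comes from the test itself. Dissent can be costly, since a dissenter plays a random strategy, and one dissenter is enough to defeat a proposal. Their protocol asks every dissatisfied agent to dissent, but such an agent may prefer to leave the job to someone else. A robust mediator should therefore be able to work from one objection per proposal, with no control over whose objection it is.

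In this paper we determine how far the extension can go under this restriction. For a fixed $\epsilon$ and a bounded number of actions, the number of proposals needed to find an $\epsilon$-correlated equilibrium is polynomial in the number of agents, $n$. The best exponent is at most $1/\epsilon$, and it tends to $1/\epsilon$ as the bound on the number of actions grows. Even with two actions there is no bound polynomial in both $n$ and $1/\epsilon$, and this remains true if the mediator hears $n^{0.99}$ objections per proposal. For comparison, if all agents report their expected utilities, regret minimization needs a number of proposals that is independent of $n$ [4].

Our feedback model is a version of the trial-and-error model of Bei, Chen and Zhang, who find Nash equilibria with a number of trials polynomial in the size of the payoff table [3]. Alanqary et al. study a mediator who observes every agent's response, and for general games they bound its regret by a quantity linear in the size of that table [1]. The table is exponentially large in $n$. Hart and Nisan prove exponential lower bounds for finding a correlated equilibrium exactly or deterministically from payoff queries at pure joint actions [7]. Those bounds do not cover queries about distributions, and with expected-payoff queries the problem is polynomial [10, 12]. We know of no earlier work that determines the dependence on $n$ when objections arrive one at a time.

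Two of our tools come from other settings. Revealing independent random vectors one at a time follows Nemirovski's lower bound for parallel optimization [11]. Counting through the leaves of a tree, and averaging strategies along a path of that tree, both appear in work on swap regret by Dagan et al. [5] and by Peng and Rubinstein [13].

## 2 Background

A *stage game* has agents $1,\ldots,n$. Agent $i$ has a set $A_i$ of at most $m$ actions and a utility function $u_i:A\to[0,1]$, where $A=A_1\times\cdots\times A_n$ is the set of joint actions. A *strategy* for agent $i$ is a distribution over $A_i$. A *strategy profile* gives each agent a strategy, and we identify it with the product distribution on $A$. A *correlated strategy* is any distribution $\sigma$ over $A$.

**Definition 1.** *The gain of agent $i$ from a switching rule $f:A_i\to A_i$ is*

$$g_i(\sigma,f)=\sum_{a\in A}\sigma(a)\,\big[u_i(f(a_i),a_{-i})-u_i(a)\big]. \tag{1}$$

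*Agent $i$ is aggrieved if $g_i(\sigma,f)>\epsilon$ for some $f$. If no agent is aggrieved, $\sigma$ is an $\epsilon$-correlated equilibrium.*

The agents of Hines and Larson check this condition with $\epsilon=0$.

We use two published results. The first is Hoeffding's inequality [9]. The average of $B$ independent $\{0,1\}$ variables exceeds its mean by more than $\theta$ with probability at most $e^{-2\theta^2B}$, and the same bound holds for the lower tail.

The second is due to Blum and Mansour [4]. For every $m$ and $\delta>0$ there are an integer $D$ and a deterministic learning algorithm with the following property. The algorithm chooses strategies $y^1,y^2,\ldots$ over at most $m$ actions, and after choosing $y^j$ it sees an arbitrary payoff vector $v^j$ with entries in $[0,1]$. For every switching rule $f$ and every $d\le D$,

$$\sum_{j=1}^{d}\sum_{x} y^j(x)\,\big[v^j(f(x))-v^j(x)\big]\le\delta D. \tag{2}$$

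The case $d<D$ follows from the case $d=D$ by appending zero vectors.

## 3 Setup

The mediator, $\mathcal M$, knows the action sets but not the utilities. In round $t$ it proposes a correlated strategy $\sigma_t$. One round stands for one complete test. We assume that the test makes no statistical errors and that everything the agents report is true.

We fix a *quorum* $s$ with $1\le s\le n$. A proposal is *rejected* if at least $s$ agents are aggrieved, and is otherwise *accepted*. After a rejection, an adversary chooses $s$ aggrieved agents, called the *objectors*. The main case is $s=1$, where a proposal is accepted exactly when it is an $\epsilon$-correlated equilibrium. A lower bound for quorum $s$ also applies to a mediator who seeks an $\epsilon$-correlated equilibrium and hears up to $s$ objections per round.

We consider two kinds of feedback.

**Name feedback:** $\mathcal M$ learns only who the objectors are.

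**Detailed feedback:** Each objector also gives a switching rule with gain greater than $\epsilon$. In addition, $\mathcal M$ may attach a list of joint actions to its proposal, and each objector reveals its utility at every joint action on the list.

Our lower bounds allow detailed feedback, randomization and unlimited computation. Our algorithm is deterministic and uses name feedback.

**Definition 2.** *A class of $n$-agent games forces $N$ rejections if there is a distribution over games in the class, each paired with an adversary, with the following property. Every mediator with detailed feedback and lists of length at most $N$ has its first $N$ proposals rejected with probability at least $1-1/n$.*

We construct the games in Section 4, prove the lower bounds in Section 5, and give the matching algorithm in Section 6.

## 4 The Counter Games

Our games make the mediator run through the values of a counter, learning at most one secret key per round. The same agents are reused with many different keys, so the number of rounds can far exceed the number of agents.

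Fix integers $D\ge k\ge1$, $b\ge2$ and $q\ge2$, a real $\theta\in(0,1)$, and an integer $B\ge 2k/\theta^2$. Let $N=b^D-1$ and $[q]=\{1,\ldots,q\}$.

**Keys.** We write each integer $t\in\{0,\ldots,N\}$ in base $b$ as $t_1\ldots t_D$, most significant digit first. The positions $1,\ldots,D$ are called *levels*. A *prefix* is a string of at most $D$ digits whose last digit is nonzero. Its *value* is the integer obtained by appending zeros until it has $D$ digits. Each of $1,\ldots,N$ is the value of exactly one prefix.

The *keys* $w_1,\ldots,w_N$ are independent uniform elements of $[q]^B$. The key of a prefix with value $t$ is $w_t$. For $x,y\in[q]^B$, let $\operatorname{agr}(x,y)$ be the fraction of coordinates in which $x$ and $y$ agree.

**Agents.** For $l=1,\ldots,D$, the *window* $J_l$ consists of the levels $l,\ldots,l+k-1$, taken cyclically. Every level lies in $k$ windows. Levels are always compared in their usual order, even inside a window.

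For each $l$ and each assignment of digits $p=(p_j)_{j\in J_l}$ there is a *team* $T=(l,p)$ of $B$ agents. An action of a member consists of one symbol from $[q]$ for each level in $J_l$. Thus a joint action $a$ gives team $T$ a *column* $a^{T,j}\in[q]^B$ at each level $j\in J_l$.

This uses $Db^kB$ agents with $q^k$ actions each. We assume $n\ge Db^kB$, and give any remaining agents two actions and utility zero.

**Definition 3.** *A joint action opens a prefix of length $j$ if some column at level $j$ has agreement greater than $1/q+\theta$ with the key of that prefix.*

*The view of team $T=(l,p)$ is the string $r_1\ldots r_D$ built from left to right as follows. If $j\in J_l$, then $r_j=p_j$. Otherwise, $r_j$ is the largest digit $d\geq 1$ such that $r_1\ldots r_{j-1}d$ is open, or $0$ if there is none.*

Team $T$ has no columns outside its window, so its view does not depend on its own members' actions.

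**Utilities.** Call a level $j\in J_l$ *active* for $T$ if $p_j>0$. For an active level, let $w^{T,j}$ be the key of the prefix $r_1\ldots r_j$ of $T$'s view.

Let $\psi$ equal $1$ up to $1/q+\theta$, equal $0$ from $1/q+2\theta$ on, and be linear in between. For the active levels, define

$$\psi_j=\psi\big(\operatorname{agr}(a^{T,j},w^{T,j})\big),\qquad \pi_j=\psi_j\prod_{\text{active }h<j}(1-\psi_h). \tag{3}$$

Thus $\pi_j$ is the probability that $j$ is the first success among independent trials with success probabilities $\psi_h$. In particular, $\sum_j\pi_j\le1$.

For a member $i$ of $T$, define $\pi^i_j$ in the same way, except that $i$'s own symbols are always counted as disagreements. Its utility is

$$u_i(a)=\sum_{\text{active }j}\pi_j^i\cdot\mathbf 1\big[a^{T,j}_i=w^{T,j}_i\big]. \tag{4}$$

This lies in $[0,1]$, and neither the weights nor the keys in it depend on $a_i$. We call the resulting random game $G$.

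Informally, a team is paid for matching the first of its keys that it has not yet matched. The payment stops once the team does slightly better than chance. This prevents the mediator from using old keys to give a team a large payoff that would offset a new grievance.

### 4.1 Examples

In both examples we take $\theta$ to be small and ignore terms of order $\theta$.

**Example 1:** Let $D=2$, $k=1$, $b=10$ and $q=2$. Suppose that in round 47 the mediator knows $w_1,\ldots,w_{46}$ and nothing about the later keys. Consider the team for first digit 4 and the team for second digit 7.

If a joint action does not open the prefix 4, the first team gains $1/2$ on average by switching to $w_{40}$. If it does, the second team's view is almost certainly 47, and that team gains $1/2$ by switching to the unknown key $w_{47}$. Any mixture of these cases leaves one team with a gain of $1/4$. The second team played the same role in rounds 7, 17, 27 and 37, but with unrelated keys.

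**Example 2:** Let $D=3$ and $k=2$. There are $3b^2$ teams and $b^3-1$ keys. Every level lies in two of the three windows, so the corresponding gain is $\frac23(1-1/q)$. For $\epsilon<2/3$ and large $q$, this gives about $n^{3/2}$ rejections, up to logarithmic factors.

## 5 The Lower Bound

Fix a round $t\in\{1,\ldots,N\}$. The teams *on duty* are $T_l=(l,(t_j)_{j\in J_l})$ for $l=1,\ldots,D$. If $t_j>0$, let $z^j$ be the key of $t_1\ldots t_j$, and otherwise let $z^j=(1,\ldots,1)$. The *target* of a member $i$ of $T_l$ is the action $z_i=(z^j_i)_{j\in J_l}$. Our objectors will be on duty, and their switching rule will be to play their target regardless of the advice.

A joint action is *$t$-ordinary* if it opens no prefix of value $t$ or more. Let $G_t$ be defined like $G$, except that prefixes of value $t$ or more are never regarded as open. Our first lemma lets the adversary answer without consulting future keys.

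**Lemma 1.** *The targets of the agents on duty, and their utility functions in $G_t$, depend only on $w_1,\ldots,w_t$. Furthermore, if $a$ is $t$-ordinary, then $u_i(a_i',a_{-i})$ is the same in $G$ and $G_t$ for every agent $i$ and action $a_i'$.*

*Proof.* The targets use keys of prefixes of $t$, which have value at most $t$. Views in $G_t$ depend only on $w_1,\ldots,w_{t-1}$.

Let $r$ be the view in $G_t$ of a team on duty, and suppose it first differs from $t$ at level $j$. Then $j$ is outside the team's window. If $r_j>t_j$, the prefix $r_1\ldots r_j$ would be open and have value greater than $t$, which is impossible in $G_t$. Hence $r\le t$ as integers, and every key in Equation 4 has index at most $t$.

At a $t$-ordinary joint action, the two games have the same open prefixes and so the same views. An agent's action does not affect its own team's view, which proves the last statement. □

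The next lemma shows that the teams on duty always have something to gain. Let $\Delta_l(a)$ be the average of $u_i(z_i,a_{-i})-u_i(a)$ over the members of $T_l$.

**Lemma 2.** *Suppose that every two keys have agreement at least $1/q-\theta$, and that $a$ is $t$-ordinary. Then there is a level $j^*$ such that, for every $l$,*

1. *$\Delta_l(a)\ge-4\theta$;*
2. *$\Delta_l(a)\ge1-1/q-3\theta$ if $j^*\in J_l$;*
3. *$\Delta_l(a)\ge0$ if every level of $J_l$ is less than $j^*$.*

We defer the proof to the Appendix.

Under the assumptions of Lemma 2, we can choose weights $\lambda_l\ge0$, independent of $a$ and with sum at most 1, such that

$$\sum_{l=1}^D\lambda_l\Delta_l(a)\ge\gamma \tag{5}$$

for either of two values of $\gamma$. Since $j^*$ lies in $k$ windows, the weights $\lambda_l=1/D$ give

$$\gamma=\frac kD\Big(1-\frac1q\Big)-4\theta. \tag{6}$$

If $k=1$, $q=2$ and $\theta=1/28$, the weights $\lambda_l=2^{-l}$ make the sum at least $2^{-j^*}(1/2-3\theta-4\theta)=2^{-j^*}/4$. In this case we may instead take

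$$\gamma=2^{-D-2}. \tag{7}$$

**Theorem 1.** *Let $\gamma$ be given by Equation 6, or by Equation 7 when it applies. Suppose that $\epsilon\ge0$, $\eta=\gamma-\epsilon>0$ and $s-1<\eta B/4$. There is an adversary for $G$ against which every mediator with detailed feedback and lists of length at most $N$ has its first $N$ proposals rejected, except with probability at most*

$$\frac{10\,nN^3}{\eta}\,e^{-2\theta^2B}. \tag{8}$$

*Proof.* We first consider an idealized interaction. In round $t$, the adversary rejects $\sigma_t$ and names the $s$ agents on duty who gain the most in $G_t$ by switching to their targets, breaking ties by index. It reports their targets and their $G_t$ utilities on the list. We let $\mathcal M$ continue in some fixed way if the answers are inconsistent. We will show that, with high probability, all these answers are true in $G$.

**The mediator does not find future keys.** By Lemma 1 and induction, the proposal and list in round $t$ depend only on $\mathcal M$'s random choices and $w_1,\ldots,w_{t-1}$. Whether a fixed joint action is $t$-ordinary depends only on $w_t,\ldots,w_N$. There are at most $N$ prefixes and at most $n$ columns at each level. By Hoeffding's inequality, a fixed joint action therefore fails to be $t$-ordinary with probability at most

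$$\mu=nNe^{-2\theta^2B}.$$

Let $\beta_t$ be the mass that $\sigma_t$ puts on joint actions that are not $t$-ordinary. By independence, $E[\beta_t]\le\mu$. We exclude three events.

- Some two keys have agreement less than $1/q-\theta$. By Hoeffding's inequality, this has probability at most $N^2e^{-2\theta^2B}\le N\mu$.
- For some $t$, $\beta_t>\eta/8$. By Markov's inequality, this has probability at most $8N\mu/\eta$.
- For some $t$, the list in round $t$ contains a joint action that is not $t$-ordinary. This has probability at most $N^2\mu$.

Since $\eta\le1$, the total is at most the quantity in Equation 8. Suppose that none of these events occurs.

**The answers are true.** By Lemma 1, the utilities reported on each list are correct.

Now fix $t$, and give each member of $T_l$ weight $\lambda_l/B$. By Lemma 1 and Equation 5, the weighted sum of their gains in $G_t$ is at least

$$(1-\beta_t)\gamma-\beta_t\ge\gamma-\eta/4.$$

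The weights sum to at most 1, each weight is at most $1/B$, and each gain is at most 1. If fewer than $s$ gains exceeded the positive number $\gamma-\eta/2$, the weighted sum would be at most

$$\gamma-\eta/2+(s-1)/B<\gamma-\eta/4.$$

Hence all $s$ named agents gain more than $\gamma-\eta/2$ in $G_t$. By Lemma 1, their gains in $G$ and $G_t$ differ by at most $2\beta_t\le\eta/4$. Their gains in $G$ therefore exceed $\gamma-3\eta/4>\epsilon$.

The actual adversary gives the idealized answer whenever it is true in $G$, and any true answer otherwise. Outside the excluded events, the two interactions coincide for $N$ rounds. □

Choosing the parameters gives our main result.

**Theorem 2.** *Fix $\epsilon\in(0,1)$ and $0<c<1/\epsilon$. There are constants $m$ and $\kappa>0$ such that, for all $n\ge2$ and every quorum $s$, games with at most $m$ actions per agent force*

$$\left\lfloor\kappa\Big(\frac{n}{s+\ln n}\Big)^{c}\right\rfloor \tag{9}$$

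*rejections. If $c$ is an integer less than $1/(2\epsilon)$, we may take $m=2$.*

*Proof.* Choose integers $D\ge k$ with $c\le D/k<1/\epsilon$. Since $k/D>\epsilon$, we can choose $q$ and $\theta$ so that Equation 6 gives $\gamma>\epsilon$. Let $m=q^k$. If $c$ is an integer less than $1/(2\epsilon)$, we can use $D=c$, $k=1$ and $q=2$.

For a sufficiently large constant $C$, let

$$B=\lceil C(s+\ln n)\rceil,\qquad b=\big\lfloor(n/(DB))^{1/k}\big\rfloor.$$

If $b<2$, then $n/(s+\ln n)$ is bounded by a constant, and Equation 9 is zero for small enough $\kappa$.

Otherwise, all the conditions of Theorem 1 hold. Since $N\le n^D$, Equation 8 is at most $10n^{3D+1-2\theta^2C}/\eta\le1/n$. Finally, $N=b^D-1=\Omega\big((n/(s+\ln n))^{D/k}\big)$. □

For $s=1$, applying Theorem 2 with a slightly larger exponent absorbs the logarithm and gives $\Omega(n^c)$ for every $c<1/\epsilon$. For $m=2$ and $s\le n^{0.99}$, the exponent still grows without bound as $\epsilon$ decreases.

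We next consider the exact condition used in the original test.

**Theorem 3.** *Let $s=1$, let $n$ be sufficiently large, and let $D=\lfloor\sqrt n/50\rfloor$. For every $0\le\epsilon\le2^{-D-3}$, games with two actions per agent force $2^D-1$ rejections.*

*Proof.* Take $k=1$, $b=q=2$, $\theta=1/28$ and $B=\lfloor n/(2D)\rfloor\ge25\sqrt n-1$. By Equation 7, $\eta\ge2^{-D-3}$. Theorem 1 applies, and Equation 8 is at most

$$80n\,2^{4D}e^{-B/392}\le81n\,e^{-0.008\sqrt n}.$$

This is at most $1/n$ for large $n$. □

## 6 A Matching Algorithm

In this section we show that the exponent in Theorem 2 cannot be raised beyond $1/\epsilon$, even if the mediator receives only names.

Fix $m$, $\epsilon\in(0,1)$ and $0<\delta<\epsilon/2$. Let $D$ now be the integer in Equation 2. For each agent $i$, fix a finite set $X_i$ of strategies such that every strategy is within $\ell_1$ distance $\delta$ of one in $X_i$. We can take $|X_i|\le K$, where $K$ depends only on $m$ and $\delta$.

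The mediator traverses a tree of height $D$ in depth-first order. Every internal node has $b$ children, where $b$ is chosen below. On entering a node other than the root, $\mathcal M$ labels it with a strategy profile from $X_1\times\cdots\times X_n$. At a leaf, it proposes the uniform mixture of the $D$ profiles on the path from the root. It stops if the proposal is accepted.

The labels are chosen using *ranks*, a variant of the tree rank of Ehrenfeucht and Haussler [6]. Every completed node has one rank for each agent. At a leaf, the rank is $0$ for an objector and $-\infty$ for every other agent.

At each internal node, $\mathcal M$ keeps a *score* $S_i(x)$ for every agent $i$ and every $x\in X_i$. This is the highest rank of $i$ among the completed children whose label gives $i$ the strategy $x$. It is $-\infty$ if there is no such child. The label of the next child gives each agent a strategy of minimum score. Once all the children are completed, the rank of agent $i$ at the node is

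$$R_i=\max\Big\{\max_{x\in X_i}S_i(x),\ 1+\min_{x\in X_i}S_i(x)\Big\}. \tag{10}$$

At height $h$, every rank lies in $\{-\infty,0,\ldots,h\}$.

The analysis has two parts. An agent who objects often must have high rank, and an agent whose objections are all true cannot have high rank.

**Lemma 3.** *If agent $i$ has rank $R$ at a completed node of height $h$, then it objects at no more than $(KD+1)^hb^R$ leaves below that node, where $b^{-\infty}=0$.*

*Proof.* We use induction on $h$. The claim is immediate at a leaf.

At an internal node, call a child a *record* if its completion raises one of agent $i$'s scores. Each score can rise at most $D$ times, so there are at most $KD$ records. Each has rank at most $R$.

Any other child has rank at most the score of its strategy when it was started. That score was then the minimum, and scores never decrease. By Equation 10, the child's rank is at most $R-1$. The number of objections is therefore at most

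$$(KD+1)^{h-1}\big(KD\,b^R+b\cdot b^{R-1}\big)=(KD+1)^hb^R.$$

□

**Lemma 4.** *If every proposal is rejected, then every agent's rank at the root is less than $(1-\epsilon+2\delta)D$.*

*Proof.* Suppose agent $i$ has finite rank $R$ at the root. We construct a path down the completed tree while running the learning algorithm of Section 2. This construction is only part of the analysis, so it may use $u_i$. At an internal node of rank $R'$ there are two cases.

**Some child has rank $R'$:** We move to that child and call the step *forced*. The learning algorithm is not used.

**No child has rank $R'$:** By Equation 10, all of agent $i$'s scores equal $R'-1$. Thus every strategy in $X_i$ is used by some child of rank $R'-1$. We move to such a child whose strategy for $i$ is within $\delta$ of the learning algorithm's next strategy. We then give the algorithm the vector of $i$'s expected utilities against the other strategies in that child's label. We call this step *free*.

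The rank stays finite, so the path ends at a leaf of rank $0$, where $i$ objected. The path therefore has $R$ free steps and $D-R$ forced steps.

Fix a switching rule $f$. By Equation 2, its total gain over the profiles reached by free steps is at most $\delta D$, plus at most $\delta$ per step for the rounding to $X_i$. Its gain on each other profile is at most 1. Gain is linear in the correlated strategy, so the proposal $\sigma$ at this leaf satisfies

$$g_i(\sigma,f)\le2\delta+\frac{D-R}{D}$$

for every $f$. Since $i$ was aggrieved, the right-hand side exceeds $\epsilon$. □

**Theorem 4.** *Fix $m$, $\epsilon\in(0,1)$ and $c>1/\epsilon$. For every $n$ and every quorum $s$, there is a deterministic mediator with name feedback that makes an accepted proposal within $O((n/s)^c)$ rounds, in every game with at most $m$ actions per agent and against every adversary. The hidden constant depends only on $m$, $\epsilon$ and $c$.*

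*Proof.* Choose $\delta$ so that $\epsilon-2\delta=1/c$. If all $b^D$ proposals are rejected, there are $sb^D$ objections. By Lemmas 3 and 4,

$$sb^D\le n(KD+1)^D\,b^{(1-1/c)D},$$

and so

$$b^D\le\big((n/s)(KD+1)^D\big)^c. \tag{11}$$

Let $b$ be the smallest positive integer for which Equation 11 fails. Then some proposal is accepted, and $b^D$ is at most $2^D$ times the right-hand side of Equation 11. □

Theorems 2 and 4 show that, with one objection per round, $1/\epsilon$ is the infimum of the exponents $c$ for which $O(n^c)$ proposals suffice for every fixed number of actions.

## 7 Conclusion

We considered a mediator who searches for good advice by submitting proposals to the agents' test, and who hears one adversarially chosen objection after each failure. For fixed $\epsilon$, the number of proposals grows polynomially with $n$, and the optimal exponent tends to $1/\epsilon$ as the number of actions grows. Names alone achieve this exponent, and detailed feedback does not improve the limit. Exact equilibria require $2^{\Omega(\sqrt n)}$ proposals.

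Several questions remain. For two actions, our bounds place the exponent between $\lceil1/(2\epsilon)\rceil-1$ and $1/\epsilon$, and we do not know its value. The constant in Theorem 4 is large, and we have not determined the cost when $\epsilon$ shrinks with $n$.

Our lower bounds also rely on the adversary's choice of objector. A mediator who can collect expected utilities from whichever agents it chooses can simply run regret minimization. It would be interesting to design incentives under which every dissatisfied agent prefers to speak, even when it expects someone else to defeat the proposal.

## References

[1] A. Alanqary, Z. Baba, M. Wu, and A. M. Bayen. Learning to recommend in unknown games. arXiv:2602.16998, 2026.

[2] R. Aumann. Subjectivity and correlation in randomized strategies. *Journal of Mathematical Economics*, 1:67–96, 1974.

[3] X. Bei, N. Chen, and S. Zhang. On the complexity of trial and error. In *Proceedings of STOC*, 2013. arXiv:1205.1183.

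[4] A. Blum and Y. Mansour. From external to internal regret. *Journal of Machine Learning Research*, 8:1307–1324, 2007.

[5] Y. Dagan, C. Daskalakis, M. Fishelson, and N. Golowich. From external to swap regret 2.0: An efficient reduction for large action spaces. In *Proceedings of STOC*, 2024.

[6] A. Ehrenfeucht and D. Haussler. Learning decision trees from random examples. *Information and Computation*, 82:231–246, 1989.

[7] S. Hart and N. Nisan. The query complexity of correlated equilibria. *Games and Economic Behavior*, 108:401–410, 2018.

[8] G. Hines and K. Larson. Learning when to take advice: A statistical test for achieving a correlated equilibrium. In *Proceedings of UAI*, 2008. arXiv:1206.3261.

[9] W. Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58:13–30, 1963.

[10] A. X. Jiang and K. Leyton-Brown. Polynomial-time computation of exact correlated equilibrium in compact games. *Games and Economic Behavior*, 91:347–359, 2015.

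[11] A. Nemirovski. On parallel complexity of nonsmooth convex optimization. *Journal of Complexity*, 10:451–463, 1994.

[12] C. H. Papadimitriou and T. Roughgarden. Computing correlated equilibria in multi-player games. *Journal of the ACM*, 55(3), 2008.

[13] B. Peng and A. Rubinstein. Fast swap regret minimization and applications to approximate correlated equilibria. In *Proceedings of STOC*, 2024. arXiv:2310.19647.

## A Proof of Lemma 2

*Proof.* Let $j^*$ be the first level $j$ such that $t_j>0$ and $a$ does not open $t_1\ldots t_j$. Such a level exists, because the prefix ending at the last nonzero digit of $t$ has value $t$ and $a$ is $t$-ordinary.

Fix a team $T=T_l$ on duty. We show by induction that its view agrees with $t$ at every level $j<j^*$. For $j\in J_l$ this holds by definition. For $j\notin J_l$, every prefix $t_1\ldots t_{j-1}d$ with $d>t_j$ has value greater than $t$ and is not open. Moreover, either $t_j=0$ or $t_1\ldots t_j$ is open. In both cases the view takes the digit $t_j$.

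If $j^*\in J_l$, the view also agrees with $t$ at level $j^*$. Therefore

$$w^{T,j}=z^j\quad\text{for every active level } j\le j^*. \tag{12}$$

The weights and keys in Equation 4 do not depend on $a_i$, so for each member $i$,

$$u_i(z_i,a_{-i})-u_i(a)=\sum_{\text{active }j}\pi_j^i\Big(\mathbf 1\big[z_i^j=w_i^{T,j}\big]-\mathbf 1\big[a_i^{T,j}=w_i^{T,j}\big]\Big). \tag{13}$$

If every level of $J_l$ is less than $j^*$, Equation 12 makes every term nonnegative. This proves the third statement.

We now replace $\pi^i$ by $\pi$. Counting $i$'s symbols as disagreements changes each agreement by at most $1/B$, and hence each $\psi_j$ by at most $1/(\theta B)$. The two sequences of trials described after Equation 3 can thus be coupled so that they differ with probability at most $k/(\theta B)$. It follows that

$$\sum_j|\pi_j^i-\pi_j|\le\frac{2k}{\theta B}\le\theta.$$

Averaging Equation 13 over the team gives

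$$\Delta_l(a)\ge\sum_{\text{active }j}\pi_j\Big(\operatorname{agr}(z^j,w^{T,j})-\operatorname{agr}(a^{T,j},w^{T,j})\Big)-\theta. \tag{14}$$

If $\pi_j>0$, then $\psi_j>0$, so $\operatorname{agr}(a^{T,j},w^{T,j})<1/q+2\theta$. At an active level both $z^j$ and $w^{T,j}$ are keys, so their agreement is at least $1/q-\theta$. Since $\sum_j\pi_j\le1$, Equation 14 gives $\Delta_l(a)\ge-4\theta$. This proves the first statement.

Finally, suppose $j^*\in J_l$. This level is active, and $t_1\ldots t_{j^*}$ is not open, so Equation 12 gives $\psi_{j^*}=1$. Hence the weights $\pi_j$ sum to 1 and vanish for $j>j^*$. By Equation 12, $\operatorname{agr}(z^j,w^{T,j})=1$ wherever $\pi_j>0$. Equation 14 then gives $\Delta_l(a)\ge1-1/q-3\theta$, which proves the second statement. □
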